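# Minimum-Correction Higher-Moment Matching for Random Ensembles: Sample Size, Optimal Cost and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far $m$ independent samples of a random vector in $\mathbb R^n$ must be moved to make all their empirical moments exact up to a fixed order $k\ge3$. We answer this as $n\to\infty$ for isotropic vectors that are the sum of a vector with bounded log-Sobolev constant and independent Gaussian noise of fixed variance. If $m\ge Cn^{k-1}\log^3n$, an exact match exists and the minimum squared Frobenius norm of the correction is, in probability,
$$(1+o(1))\,\frac{n^k}{k\cdot k!}.$$
The leading term depends on neither $m$ nor the distribution, and every global optimizer agrees to leading order with an explicit polynomial correction. If $m\le n^{k-1}$, any exact match moves the ensemble, with high probability, by a constant fraction of its norm. For existence, a Poincaré inequality can replace the log-Sobolev inequality, and the target cumulants may vary in an operator-norm ball whose radius is independent of $n$. These distributions therefore have equal-weight cubature rules of degree $k$ with $O(n^{k-1}\log^3n)$ nodes, whereas reweighting independent samples takes at least $n^k/k!$.

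## 1 Introduction

The $j$-th moment tensor of an ensemble $U\in\mathbb R^{m\times n}$ with rows $u_1,\dots,u_m$ is $M_j(U)=m^{-1}\sum_iu_i^{\otimes j}$. For centered rows, the orders two, three and four describe covariance, skewness and kurtosis. When the rows are random samples, these tensors contain sampling errors, which one can try to remove by moving the samples. Many ensembles share the same moments, and we seek the one that disturbs $U$ least.

Specifically, given an order $k$ and symmetric target tensors $\tilde M_1,\dots,\tilde M_k$, we study
$$D=\min_{\tilde U\in\mathcal S}|\tilde U-U|,\qquad \mathcal S=\{\tilde U\in\mathbb R^{m\times n}:M_j(\tilde U)=\tilde M_j,\ 1\le j\le k\},\tag{1.1}$$
where $|\cdot|$ is the Frobenius norm. The rows of $U$ are independent copies of a random vector $u$. An invertible affine change of variables preserves the form of the constraints, so we take $u$ to be *isotropic*, with mean zero and identity covariance. In the original variables, this weights the correction by the inverse covariance.

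For the second moment alone, Lin (2020) gives the global optimizer in closed form, relates it to the polar decomposition and to optimal transport, and develops stable algorithms. The same problem underlies the ensemble filter of Ott et al. (2004). Its optimizer is a linear transform of the samples, which has too few parameters to control higher moments. For $k\ge3$, problem (1.1) has about $n^k/k!$ polynomial constraints, and even its feasibility is unclear. Scenario generation has relied on heuristics that match marginal moments and correlations (Høyland et al., 2003). Related Wasserstein projections have been analyzed in fixed dimension (Blanchet et al., 2019).

A feasible point of (1.1) is also an equal-weight cubature rule. With free positive weights, $\binom{n+k}{k}$ nodes suffice (Tchakaloff, 1957). For even $k$ and large $n$, some moment sequences need almost that many (di Dio and Kummer, 2021). Under hypercontractivity, $O(n^k)$ independent samples can be reweighted into such a rule (Hayakawa et al., 2023). The general bound of Kane (2015) for equal weights is also at least of order $n^k$. Smaller rules are known for special measures, such as the uniform measure on a cube (Kuperberg, 2006) and the Gaussian measure (Dillon, 2025). Those constructions use product structure and do not start from a given sample.

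We determine the leading-order solution of (1.1) for every fixed $k\ge3$ as $n\to\infty$. We assume that $u$ is a log-Sobolev vector plus independent Gaussian noise, that the target consists of the true moments, and that $m\ge Cn^{k-1}\log^3n$. We also show that this sample size is optimal up to the logarithmic factor. We know of no earlier determination of either the sample size or the minimum correction in this regime.

Section 2 derives the leading term of the optimizer and states the theorems. Section 3 constructs an exact match by correcting each sample with maps built from the other samples. Section 4 proves optimality, including against corrections that move a few samples very far. Sections 5 and 6 give applications to cubature and to forecast ensembles, and section 7 concludes.

## 2 Theory of Minimum-Correction Higher-Moment Matching

### 2.1 Notation and Assumptions

A random vector satisfies $\mathrm{PI}(K)$ or $\mathrm{LSI}(K)$ if all locally Lipschitz functions $f$ of it obey, respectively,
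$$\operatorname{Var}f\le K\,\mathbb E|\nabla f|^2\qquad\text{or}\qquad \operatorname{Ent}f^2\le2K\,\mathbb E|\nabla f|^2 .$$
We use the following standard facts (Ledoux, 2001). $\mathrm{LSI}(K)$ implies $\mathrm{PI}(K)$, which implies that all moments are finite. Both inequalities pass to product measures with the same constant, and the constants add under independent sums. A $b$-Lipschitz image of a standard Gaussian vector satisfies $\mathrm{LSI}(b^2)$.

Our existence results concern isotropic vectors of the form
$$u=z+\sigma\gamma,\qquad \gamma\sim\mathcal N(0,I_n)\text{ independent of }z,\quad\sigma>0.\tag{2.1}$$
Throughout, $k\ge3$, and $C,c>0$ denote constants that depend only on $k$, $K$ and, when (2.1) is assumed, $\sigma$. We put
$$d=n^{k-1},\qquad \Lambda^2=\frac{n^k}{k\cdot k!}.$$

We write $|\cdot|$ for Euclidean norms of tensors and $\|\cdot\|_q$ for $L^q$ norms. The orthogonal projection onto symmetric $j$-tensors is $\Pi_j$. Juxtaposition of two tensors contracts the trailing indices of the first with all indices of the second.

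A *flattening* of a tensor is the matrix obtained by dividing its indices into two nonempty groups. Let $\|T\|_\flat$ be the largest operator norm of a flattening of $T$, with $\|T\|_\flat=|T|$ for vectors. If some index has range $n$, then $\|T\|_\flat\le|T|\le\sqrt n\,\|T\|_\flat$.

### 2.2 Appell Tensors

Let $w$ be a random vector with cumulant tensors $\kappa_j$. Its *Appell tensors* are the symmetric-tensor-valued polynomials $A_j$ defined by the formal series
$$\frac{e^{\langle t,x\rangle}}{\mathbb Ee^{\langle t,w\rangle}}=\sum_{j\ge0}\frac1{j!}\langle A_j(x),t^{\otimes j}\rangle .$$
For a standard Gaussian vector they are the Hermite tensors $H_j$. They commute with linear maps of $w$, satisfy $\mathbb EA_j(w)=0$ for $j\ge1$, and obey
$$A_j(x+y)=\sum_{l=0}^j\binom jl\Pi_j\big(y^{\otimes l}\otimes A_{j-l}(x)\big).\tag{2.2}$$
Multiplying two generating series and taking the expectation gives
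$$\mathbb E[A_a(w)\otimes A_b(w)]=\sum_\pi\bigotimes_{S\in\pi}\kappa_{|S|}.\tag{2.3}$$
Here $\pi$ runs over the partitions of the $a+b$ indices in which every block meets both factors.

**Lemma 2.1 (Consequences of the Poincaré inequality).** *Let $w$ satisfy $\mathrm{PI}(K)$ and let $q\ge2$. The following hold with constants independent of $q$ and of the dimension.*

*(a) $\|f-\mathbb Ef\|_q\le q\sqrt K\,\|\nabla f\|_q$ for locally Lipschitz $f$ of polynomial growth.*

*(b) $\|\langle B,A_j(w)\rangle\|_q\le C_{j,K}\,q^j|B|$.*

*(c) $\|\kappa_j\|_\flat\le C_{j,K}$ for $j\ge2$.*

*(d) If $w$ has an independent summand $\mathcal N(0,\sigma_0^2I)$, then $\|f\|_q\le C_{j,K,\sigma_0}\,q^j\|f\|_2$ for polynomials $f$ of degree at most $j$.*

The proof is in appendix A.

Now let $u$ be isotropic and satisfy $\mathrm{PI}(K)$. Regard $G_{ab}=\mathbb E[A_a(u)\otimes A_b(u)]$ as an operator. Each block in (2.3) has squared Euclidean norm at most $Cn$, and there are at most $\min(a,b)$ blocks. When $a=b$, the partitions with $a$ blocks are perfect matchings, and they sum to $a!\,\Pi_a$. Thus, for $1\le a,b\le k$,
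$$\|G_{ab}\|_{\rm op}\le C,\qquad|G_{ab}|^2\le Cn^{\min(a,b)},\qquad|G_{aa}-a!\,\Pi_a|^2\le Cn^{a-1}.\tag{2.4}$$

### 2.3 Asymptotic Expression of the Global Optimizer

With the Appell tensors of $u$, define $F(\tilde U)=\sum_iA_k(\tilde u_i)$. This function takes a constant value $F_*$ on $\mathcal S$, and $F_*=0$ if the target consists of the moments of $u$. Let $g=F(U)$ be the sampling error. By (2.2),
$$F(U+\Delta)=g+J\Delta+\sum_iQ(u_i,\Delta_i),\tag{2.5}$$
where
$$J\Delta=k\,\Pi_k\sum_i\Delta_i\otimes A_{k-1}(u_i),\qquad Q(x,y)=\sum_{l=2}^k\binom kl\Pi_k\big(y^{\otimes l}\otimes A_{k-l}(x)\big).$$
With $S=\sum_iA_{k-1}(u_i)A_{k-1}(u_i)^{\mathrm T}$, we have $JJ^*=k^2\,\Pi_k(I\otimes S)\Pi_k$. Hence (2.4) gives
$$\mathbb E\,JJ^*=k\cdot k!\,m\,\Pi_k+E,\qquad|E|^2\le Cm^2d.\tag{2.6}$$
Dropping $Q$ and replacing $JJ^*$ by its leading term suggests the least-norm correction $\Delta_*=-J^*g/(k\cdot k!\,m)$. Its rows are
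$$(\Delta_*)_i=-\frac1{k!\,m}\sum_{j=1}^mA_k(u_j)A_{k-1}(u_i).\tag{2.7}$$
For $k=2$ this is $-\frac12U(M_2(U)-I)$, the first-order term of the polar correction (Lin, 2020, app. B). Our main theorem says that (2.7) describes the global optimizer of the full nonlinear problem.

**Theorem 2.2 (Minimum-correction higher-moment matching).** *Fix $k\ge3$, $K$ and $\sigma$. Let $u$ be isotropic and of the form (2.1), with $z$ satisfying $\mathrm{LSI}(K)$, and let $\tilde M_j=\mathbb Eu^{\otimes j}$. If $n\to\infty$ and $m\ge Cn^{k-1}\log^3n$, then $\mathcal S$ is eventually nonempty and, in probability,*
$$\frac D\Lambda\to1,\qquad\max_{\tilde U_*}\frac{|\tilde U_*-U-\Delta_*|}{\Lambda}\to0 .$$
*The maximum is over all global optimizers of (1.1).*

### 2.4 Generalization to Other Targets and Smaller Ensembles

Each half of theorem 2.2 holds in greater generality.

**Theorem 2.3 (Existence of an exact match).** *Let $u$ be isotropic and of the form (2.1), with $z$ satisfying $\mathrm{PI}(K)$. Let the target moments correspond to the cumulants $\kappa_j(u)+\tau_j$, where the $\tau_j$ are symmetric and $\|\tau\|_\flat:=\max_{j\le k}\|\tau_j\|_\flat\le c$. If $n\ge C$ and $m\ge Cn^{k-1}\log^3n$, then $\mathcal S\ne\emptyset$ and*
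$$\mathbb ED\le\Lambda\Big(1+\frac C{\sqrt n}+C\sqrt{\frac{n^{k-1}\log^2n}{m}}\Big)+C\sqrt{mn}\,\|\tau\|_\flat.\tag{2.8}$$

**Theorem 2.4 (Lower bounds).** *Let $u$ be isotropic and satisfy $\mathrm{LSI}(K)$. Take any deterministic target with $\mathcal S\ne\emptyset$.*

*(a) For $n\ge C$ and every $m\ge1$, we have $\mathbb ED\ge c\sqrt{\min(mn,n^k)}$.*

*(b) Let $n\to\infty$ and $m/n^{k-1}\to\infty$. Then, uniformly over all $\tilde U\in\mathcal S$ with $|\tilde U-U|\le n^{k/2}$,*
$$|\tilde U-U|^2=\Lambda^2+|\tilde U-U-\Delta_*|^2+o_P(n^k).\tag{2.9}$$

The distance $D$ is a 1-Lipschitz function of $U$, so in both settings
$$\operatorname{Var}D\le K+1.\tag{2.10}$$

*Proof of theorem 2.2.* By (2.8) with $\tau=0$ and (2.10), $D\le(1+o_P(1))\Lambda$. Since $\Lambda\le n^{k/2}/4$ and $u$ satisfies $\mathrm{LSI}(K+1)$, (2.9) applies to all optimizers with probability tending to one. Both assertions follow. ∎

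**Remark 1** The ensemble has norm about $\sqrt{mn}$. Theorem 2.4(a) therefore excludes a relatively small correction whenever $m=O(n^{k-1})$.

**Remark 2** Let $N=\binom{n+k}k-1$ be the number of constraints. If $mn<N$, the moment map has an image of measure zero, so $\mathcal S$ is empty for almost every $\tau$. The feasibility statement of theorem 2.3 thus fails for $m<n^{k-1}/k!$.

## 3 Construction of an Exact Match

This section proves theorem 2.3. Put $\sigma_0=\sigma/\sqrt2$ and write $u=z+\sigma_0\xi'+\sigma_0\xi$ with independent standard Gaussian vectors $\xi',\xi$. The centered vector
$$\omega=(z+\sigma_0\xi',\ \xi)\in\mathbb R^{2n}$$
satisfies $\mathrm{PI}(K+1)$ and, in law, has an independent summand $\mathcal N(0,\sigma_0^2I)$. All of lemma 2.1 therefore applies to it. Both $u$ and $\xi$ are images of $\omega$ under linear maps of norm at most 2. We generate the rows $u_i$ from independent copies $\omega_i$.

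### 3.1 Matching with an Infinite Ensemble

We first adjust the moments of the distribution itself. Polynomial transforms are a classical tool for this (Fleishman, 1978). Here we need bounds that are independent of $n$.

Let $\mathcal V$ be the space of vector fields
$$v(\omega)=\sum_{l=0}^{k-1}T_lA_l(\omega)\in\mathbb R^n,\qquad\|v\|=\max_l\|T_l\|_\flat,$$
where the $A_l(\omega)$ are the Appell tensors of $\omega$ and $T_l$ is symmetric in its last $l$ indices. The vector $u$ belongs to $\mathcal V$ and has norm at most 2. Applying lemma 2.1(b) to each coordinate gives
$$(\mathbb E|v|^k)^{1/k}\le C\sqrt n\,\|v\|.\tag{3.1}$$

**Lemma 3.1 (Joint cumulants).** *For $1\le j\le2k$, the joint cumulant tensor of $v_1,\dots,v_j\in\mathcal V$ satisfies $\|\kappa(v_1,\dots,v_j)\|_\flat\le C\prod_i\|v_i\|$.*

*Proof.* For $j=1$ the cumulant is $T_0$. For $j\ge2$ constants contribute nothing, so by multilinearity we may take $v_i=T^{(i)}A_{l_i}(\omega)$ with $l_i\ge1$.

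The diagram formula (Giraitis and Surgailis, 1986) states that $\kappa(A_{l_1},\dots,A_{l_j})=\sum_\pi\bigotimes_{S\in\pi}\kappa_{|S|}(\omega)$. The sum is over the partitions of the indices that connect all $j$ factors and have no block inside a single factor. Each term of $\kappa(v_1,\dots,v_j)$ is therefore a connected tensor network. Every *field node* $T^{(i)}$ has one free index, and every *cumulant node* is adjacent to at least two distinct field nodes.

A flattening divides the free indices into inputs and outputs. Join the inputs to a new node $s$, join the outputs to a new node $t$, and add the edge $st$. This graph is 2-connected. Deleting $s$ or $t$ leaves it connected because the network is connected. After deleting any other node, each remaining field node is adjacent to $s$ or $t$, and each remaining cumulant node is adjacent to a remaining field node.

A 2-connected graph with an edge $st$ has a linear order, starting at $s$ and ending at $t$, in which every other node has an earlier and a later neighbor (Lempel et al., 1967). Contract the network in this order. The flattening becomes a product of operators, each of which is a flattening of one node tensored with an identity. Its norm is at most the product of the $\flat$-norms of the nodes, and lemma 2.1(c) completes the proof. ∎

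Bounding a network by orienting it follows Mingo and Speicher (2012).

We encode moments in the algebra $\mathcal A$ of polynomials in $t\in\mathbb R^n$ modulo terms of degree above $k$. Write its elements as $a=\sum_j\langle a_j,t^{\otimes j}\rangle/j!$ with symmetric $a_j$. On the $N$-dimensional subspace $\mathcal A_0=\{a:a_0=0\}$ we use three norms:
$$\|a\|_\flat=\max_j\|a_j\|_\flat,\qquad\|a\|_\sharp=\max\big(|a_1|,\dots,|a_{k-1}|,\|a_k\|_\flat\big),\qquad|a|^2=\sum_j|a_j|^2 .$$
They satisfy $\|a\|_\flat\le\|a\|_\sharp\le|a|$. Components of order $k$ do not contribute to a product of elements of $\mathcal A_0$, so
$$|ab|\le C\|a\|_\sharp\|b\|_\sharp\qquad(a,b\in\mathcal A_0).\tag{3.2}$$

Let $\mathcal K(v)=\log\mathbb Ee^{\langle t,u+v\rangle}\in\mathcal A_0$, and let $\mathcal K_*=\mathcal K(0)+\tau$. Then
$$\tilde U\in\mathcal S\iff\frac1m\sum_ie^{\langle t,\tilde u_i\rangle-\mathcal K_*}=1\quad\text{in }\mathcal A.\tag{3.3}$$
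Accordingly, put $\mathcal E(v)=e^{\langle t,u+v\rangle-\mathcal K_*}$. This is an $\mathcal A$-valued polynomial in $\omega$, and we denote its mean by $\bar{\mathcal E}(v)$.

Let $\mathcal Z$ be the space of mean-zero $\mathcal A_0$-valued polynomials in $\omega$ of degree at most $k^2$, with norm $\|\zeta\|=\sup_{|B|\le1}\|\langle B,\zeta\rangle\|_2$. It contains $W=e^{\langle t,u\rangle-\mathcal K(0)}-1$, whose components are the $A_j(u)$.

Call a power series $\sum_rP_r[a,\dots,a]$ between normed spaces *tame* if its multilinear coefficients satisfy $\|P_r\|\le C^{r+1}$. By comparison with the scalar majorant $C/(1-Cs)$, the following operations preserve tameness, with constants independent of the dimension:

- applying a polynomial map with bounded coefficients;
- substituting a tame series with no constant term;
- re-expanding about a point of norm at most $c$;
- inverting a series of the form $a+O(\|a\|^2)$.

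**Proposition 3.2 (Matching in the mean).** *If $\|\tau\|_\flat\le c$, there are tame series $\Phi:(\mathcal A_0,\sharp)\to\mathcal V$ and $Z:(\mathcal A_0,\sharp)\to\mathcal Z$ with*
$$\mathcal E(\Phi(a))=1+a+Z(a).\tag{3.4}$$
*There is also a linear map $R:(\mathcal A_0,\flat)\to\mathcal V$ of norm at most $C$ such that*
$$\|\Phi(0)\|+\|\Phi'(0)-R\|+\|Z(0)-W\|\le C\|\tau\|_\flat,\tag{3.5}$$
$$\mathbb E\big|(RW(\omega_2))(\omega_1)\big|^2=\Lambda^2\big(1+O(n^{-1/2})\big).\tag{3.6}$$

*Proof.* By lemma 3.1, $\mathcal K$ is a polynomial map from $\mathcal V$ to $(\mathcal A_0,\flat)$ with bounded multilinear coefficients. Its derivative at zero is
$$\mathcal K'v=\mathbb E\big[\langle t,v\rangle e^{\langle t,u\rangle-\mathcal K(0)}\big],\qquad(\mathcal K'v)_j=j\,\Pi_j\,\mathbb E[v\otimes A_{j-1}(u)].$$
Define the bounded linear maps
$$R_0a=\frac1{k!}a_kA_{k-1}(u),\qquad R_1a=\sum_{j=1}^k\frac{\sigma_0^{1-j}}{j!}a_jH_{j-1}(\xi),\qquad R=R_0+R_1(I-\mathcal K'R_0).$$
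Since $\mathbb E[H_l(\xi)e^{\langle t,u\rangle-\mathcal K(0)}]=\sigma_0^lt^{\otimes l}$, we have $\mathcal K'R_1=I$, and hence $\mathcal K'R=I$.

The map $b\mapsto\mathcal K(Rb)-\mathcal K(0)$ therefore has a tame inverse $\Psi$ on $(\mathcal A_0,\flat)$. Set
$$\Phi(a)=R\,\Psi\big(\tau+\log(1+a)\big).$$
This is tame by (3.2), and $\mathcal K(\Phi(a))=\mathcal K_*+\log(1+a)$.

Next let $\mathcal W(v)=e^{\langle t,u+v\rangle-\mathcal K(v)}-1\in\mathcal Z$. Its components are the Appell tensors of $u+v$, so it is a polynomial of degree at most $k$ in $v$. By (2.3) and lemma 3.1, it is bounded by $C$ on the unit ball of $\mathcal V$. Polarization then bounds its multilinear coefficients. By (3.2), $Z(a)=(1+a)\mathcal W(\Phi(a))$ is tame, and it satisfies (3.4). The three differences in (3.5) are tame in $\tau$ and vanish at $\tau=0$, which proves (3.5).

For (3.6), equation (2.4) gives
$$\mathbb E|(R_0W(\omega_2))(\omega_1)|^2=\frac{\operatorname{tr}[G_{kk}(I\otimes G_{k-1,k-1})]}{(k!)^2}=\frac{\operatorname{tr}\Pi_k}k+O(n^{k-1/2})=\Lambda^2+O(n^{k-1/2}).$$
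Also, $(\mathcal K'R_0a)_j=(j/k!)\,\Pi_j(a_kG_{k-1,j-1})$, where $G_{k-1,j-1}$ acts on the last $k-1$ indices of $a_k$. By (2.4), $(I-\mathcal K'R_0)W$ is thus made up of the tensors $A_j(u)$ with $j<k$ and of symmetrized tensors $A_k(u)B$ with $|B|^2\le Cn^{k-2}$. Since $\mathbb E|A_k(u)B|^2\le Cn|B|^2$, we get $\mathbb E|(I-\mathcal K'R_0)W|^2\le Cn^{k-1}$. Finally $\mathbb E|R_1b|^2\le C|b|^2$, and (3.6) follows by the triangle inequality. ∎

### 3.2 Averaging over Leave-One-Out Corrections

By (3.3) and (3.4), we want $a_1,\dots,a_m$ with $\sum_i[a_i+Z(a_i)(\omega_i)]=0$. A common choice $a_i=a$ would depend on every sample, so the terms $Z(a)(\omega_i)$ would no longer be centered. We instead keep $a_i$ independent of $\omega_i$.

Let $\mathbb E_i$ average over $\omega_i$, and put $\mathcal L=\sum_i(I-\mathbb E_i)$. A function has *arity* at most $\ell$ if it is a sum of functions that each depend on at most $\ell$ of the $\omega_i$. For such an $f$, with values in any finite-dimensional normed space,
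$$\|\mathcal Lf\|_q\le2\ell^2\|f\|_q.\tag{3.7}$$
Indeed, $\theta\mapsto\prod_i(\theta I+(1-\theta)\mathbb E_i)f$ is a polynomial of degree at most $\ell$. It is bounded by $\|f\|_q$ on $[0,1]$, and its derivative at 1 is $\mathcal Lf$. Markov's inequality bounds the derivative of a scalar polynomial of degree $\ell$ on $[0,1]$ by $2\ell^2$ times its maximum. Applying it after a norming functional gives (3.7). This argument appears for the Hamming cube in Eskenazis and Ivanisvili (2020).

From now on, let
$$L=\lceil3k\log_2n\rceil,\qquad\delta=\sqrt{d\log n/m}.$$

**Lemma 3.3 (Leave-one-out sums).** *Let $m\ge n^2$, $1\le\ell\le L$ and $6\le q\le2kL$. For each $i$, let $\zeta_i$ be a $\mathcal Z$-valued function of $(\omega_j)_{j\ne i}$, of arity less than $\ell$, with $\|\zeta_i\|_q\le\beta$. Then, in the norm $\sharp$,*
$$\Big\|\frac1m\sum_i\zeta_i(\omega_i)\Big\|_q\le C\ell\delta\beta .$$

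*Proof.* We use the matrix Rosenthal inequality (Chen et al., 2012, thm. A.1, after symmetrization and dilation). For independent centered $d_1\times d_2$ matrices $X_i$, $q\ge2$ and $r=q+\log(d_1+d_2)$, it gives, in the operator norm,
$$\Big\|\sum X_i\Big\|_q\le C\sqrt r\,\max\Big(\Big\|\sum\mathbb EX_iX_i^{\mathrm T}\Big\|,\Big\|\sum\mathbb EX_i^{\mathrm T}X_i\Big\|\Big)^{1/2}+Cr\Big(\sum\mathbb E\|X_i\|^q\Big)^{1/q}.$$

Suppose first that the $\zeta_i$ are deterministic. The norm $\sharp$ is the maximum of boundedly many operator norms, of matrices with at most $d$ rows and at most $d$ columns. Let $X_i$ be one of these matrices for $\zeta_i(\omega_i)$. For unit vectors $x$ we have $\mathbb E|X_ix|^2\le d\|\zeta_i\|^2$, and likewise for $X_i^{\mathrm T}$. Lemma 2.1(d), applied entrywise, gives $\||X_i|\|_q\le Cq^{k^2}n^{k/2}\|\zeta_i\|$. Hence, for every index set $\mathcal I$,
$$\Big\|\sum_{i\in\mathcal I}\zeta_i(\omega_i)\Big\|_q\le C\sqrt{d\log n}\Big(\sum_{i\in\mathcal I}\|\zeta_i\|^2\Big)^{1/2}+C(\log n)^{k^2+1}n^{k/2}\Big(\sum_{i\in\mathcal I}\|\zeta_i\|^q\Big)^{1/q}.\tag{3.8}$$

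For random $\zeta_i$ we decouple by random selection (cf. de la Peña and Giné, 1999). Put $\tilde\zeta_i=e^{\mathcal L/\ell^2}\zeta_i$. It does not depend on $\omega_i$, and $\|\tilde\zeta_i\|_q\le e^2\beta$ by (3.7).

Let $\mathcal I$ contain each index independently with probability $p=1-e^{-1/\ell^2}\ge1/(2\ell^2)$, and write $\mathbb E_{\mathcal I}=\prod_{j\in\mathcal I}\mathbb E_j$. The average of $\mathbb E_{\mathcal I}$ over $\mathcal I$ is $e^{-\mathcal L/\ell^2}$. Moreover, $\mathbb E_{\mathcal I}\tilde\zeta_i$ does not depend on whether $i\in\mathcal I$. Therefore
$$\sum_i\zeta_i(\omega_i)=\frac1p\operatorname*{avg}_{\mathcal I}\sum_{i\in\mathcal I}(\mathbb E_{\mathcal I}\tilde\zeta_i)(\omega_i).$$

Given $\mathcal I$ and the samples outside it, (3.8) applies to the inner sum. The inequalities of Minkowski and Jensen then bound the quantity in the lemma by
$$\frac{C\beta}{pm}\Big(\sqrt{pm\,d\log n}+(\log n)^{k^2+1}n^{k/2}m^{1/6}\Big)\le C\ell\delta\beta\Big(1+(\log n)^{k^2+2}\sqrt n\,m^{-1/3}\Big).$$
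The last factor is bounded because $m\ge n^2$. ∎

### 3.3 Matching with a Finite Ensemble

We solve the matching equation to order $L$ in a formal variable $s$, and then remove the small remainder with Brouwer's theorem. Fixed-point arguments have been used for designs by Bondarenko and Viazovska (2010) and Kane (2015).

**Step 1 (Recursion)** Introduce a parameter $h\in\mathcal A_0$. It ranges over the cube of half-width $\rho=\delta^2/N$ in a fixed orthonormal basis. We seek $a_i(s)=\sum_{\ell=1}^Ls^\ell a_{i,\ell}$, not depending on $\omega_i$, such that
$$\frac1m\sum_i\big[a_i(s)+sZ(a_i(s))(\omega_i)\big]=sh+O(s^{L+1}).\tag{3.9}$$

Suppose the coefficients of level below $\ell$ are known, and that those of level $l$ have arity at most $l$. Let $\zeta_{i,\ell}$ be the coefficient of $s^{\ell-1}$ in $Z(a_i(s))$. It does not depend on $\omega_i$ and has arity less than $\ell$. Define
$$b_\ell=\mathbf 1_{\ell=1}\,h-\frac1m\sum_i\zeta_{i,\ell}(\omega_i),\qquad a_{i,\ell}=\mathbb E_i(I-\mathcal L/m)^{-1}b_\ell .$$
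The inverse is taken on functions of arity at most $\ell$. By (3.7) it exists and has norm at most 2, since $m\ge4L^2$. As $m^{-1}\sum_i\mathbb E_i=I-\mathcal L/m$, we get $m^{-1}\sum_ia_{i,\ell}=b_\ell$. This is (3.9) at order $\ell$.

For $0\le\ell\le L$, let $v_{i,\ell}$ be the coefficient of $s^\ell$ in $\Phi(a_i(s))$. Put
$$v_i(s)=\sum_{\ell=0}^Ls^\ell v_{i,\ell},\qquad\tilde u_i(h)=u_i+v_i(1)(\omega_i).$$
All these objects are polynomials in $h$ and in the samples.

**Step 2 (Size of the coefficients)** For a family $f_i=\sum_\nu h^\nu f_{i,\nu}$, expanded in monomials of $h$, set
$$[\![f]\!]_\ell=\sum_\nu\rho^{|\nu|}\max_i\|f_{i,\nu}\|_{2kL/\ell}.$$
This quantity also bounds the $L^{2kL/\ell}$ norm of the supremum of $\|f_i\|$ over the cube.

Let $\alpha_\ell=[\![a_{\cdot,\ell}]\!]_\ell$, computed in the norm $\sharp$. Apply lemma 3.3 to each monomial, and use tameness and Hölder's inequality. This gives $\alpha_1\le C\delta$ and, for $2\le\ell\le L$,
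$$\alpha_\ell\le C\ell\delta\sum_{r\ge1}C^r\sum_{\substack{\ell_1+\dots+\ell_r=\ell-1\\ \ell_j\ge1}}\alpha_{\ell_1}\cdots\alpha_{\ell_r}.$$
Note that $\ell\cdot\ell_1!\cdots\ell_r!\le\ell!$. Hence $\alpha_\ell/(\ell!\,\delta^\ell)$ is at most the $\ell$-th Taylor coefficient of the solution of $y=Cs/(1-Cy)$ with $y(0)=0$. That solution is analytic near zero. Since $\Phi$ is tame too, there is a constant $C_1$ with
$$[\![v_{\cdot,\ell}]\!]_\ell\le\ell!\,(C_1\delta)^\ell\qquad(1\le\ell\le L).\tag{3.10}$$
We now choose the constant in $m\ge Cn^{k-1}\log^3n$ so that $C_1L\delta\le1/2$. We choose $c$ so that $v_{i,0}=\Phi(0)$ has norm at most 1.

**Step 3 (Exactness)** Consider the polynomial
$$P(s,h)=\frac1m\sum_i\big[(1-s)\bar{\mathcal E}(v_i(s))+s\,\mathcal E(v_i(s))(\omega_i)\big]-1-sh .$$
By (3.4) and (3.9), its coefficients of $s^0,\dots,s^L$ vanish.

The map $\mathcal E$ has degree at most $k$ in $v$. Thus $P(1,h)$ is the average over $i$ of a sum of at most $CL^k$ terms. Each term is multilinear in at most $k$ of the $v_{i,\ell}$, and its levels add up to at least $L$.

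We have $|e^{-\mathcal K_*}|\le Cn^{k/2}$ by lemma 2.1(c) and the bound on $\tau$. By (3.1), the mean over $\omega_i$ of the Euclidean norm of each term is therefore at most $Cn^k$ times the product of the norms of its factors. Apply this to each monomial in $h$, and use Hölder's inequality and (3.10). For $n\ge C$, we obtain
$$\mathbb E\sup_h|P(1,h)|\le Cn^kL^k(C_1L\delta)^L\le Cn^kL^{k+2}\delta^2\,2^{-L}\le\rho/n .$$

On an event $\Omega$ of probability at least $1-1/n$, the map $h\mapsto-P(1,h)$ thus sends the cube into itself. It has a fixed point $h$, at which
$$\frac1m\sum_ie^{\langle t,\tilde u_i(h)\rangle-\mathcal K_*}=1+h+P(1,h)=1 .$$
By (3.3), $\tilde U(h)\in\mathcal S$. In particular, $\mathcal S\neq\emptyset$.

**Step 4 (Cost)** The fields $v_{i,\ell}$ do not depend on $\omega_i$. By (3.1), for $\ell\ge1$,
$$\mathbb E\sup_h\Big(\sum_i|v_{i,\ell}(\omega_i)|^2\Big)^{1/2}\le C\sqrt{mn}\,[\![v_{\cdot,\ell}]\!]_\ell .$$
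The levels $\ell\ge2$ contribute at most $C\sqrt{mn}\,\delta^2$ in total. Level zero contributes at most $C\sqrt{mn}\,\|\tau\|_\flat$.

At level one,
$$v_{i,1}=\Phi'(0)\Big[h-\frac1{m-1}\sum_{j\ne i}Z(0)(\omega_j)\Big].$$
By (3.5) and lemma 3.3, this differs from $v_i^\circ=-(m-1)^{-1}\sum_{j\ne i}RW(\omega_j)$ by at most $C(\delta^2+\delta\|\tau\|_\flat)$ in $[\![\cdot]\!]_1$. Independence and (3.6) give
$$\mathbb E\sum_i|v_i^\circ(\omega_i)|^2=\frac m{m-1}\Lambda^2\big(1+O(n^{-1/2})\big).$$

Since $\sqrt{mn}\,\delta^2=n^{k/2}\sqrt{d\log^2n/m}$, the quantity $\mathbb E[D\mathbf 1_\Omega]$ satisfies the bound (2.8). Finally,
$$\mathbb P(\Omega)\,\mathbb ED\le\mathbb E[D\mathbf 1_\Omega]+\sqrt{\operatorname{Var}D},$$
and (2.10) completes the proof of theorem 2.3. ∎

## 4 Optimality of the Correction

This section proves theorem 2.4. Here $u$ is isotropic and satisfies $\mathrm{LSI}(K)$, and (2.1) is not needed.

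The nonlinear term in (2.5) can be large, because a few distant samples can change a high moment substantially. We show that it is nevertheless close to a polynomial family with few parameters, and that the sampling error $g$ is almost orthogonal to any such fixed family.

### 4.1 Sampling Errors and Low-Dimensional Families

Put $\alpha=1+m/d$. The following estimates are proved in appendix B.

**Lemma 4.1 (Sample estimates).**

*(a) $\mathbb E\max_i|A_j(u_i)|^2\le C\alpha^{1/(4k)}n^j$ for $1\le j<k$.*

*(b) $\mathbb E\|J\|_{\rm op}^2\le C(m+d)$. If $m\ge2d$, then $\mathbb E\|JJ^*-\mathbb EJJ^*\|_{\rm op}\le C\sqrt{md}$.*

*(c) $\mathbb E|g|^2=mn^k(1+O(n^{-1/2}))$ and $\operatorname{Var}|g|\le Cmn^{k-1}$.*

For a set $\Sigma$ of symmetric $k$-tensors, let
$$\chi(\Sigma)=\sup_{w\in\Sigma\setminus\{0\}}\frac{|\langle w,g\rangle|}{|w|},$$
with an empty supremum read as zero.

**Lemma 4.2 (Near orthogonality).** *Let $\Sigma$ be the image of a deterministic polynomial map of degree at most $k+1$ on $\mathbb R^p$, with $p\ge1$. For $0<\eta<1$,*
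$$\mathbb E\chi(\Sigma)\le C\sqrt{p(m+d)\log(2/\eta)}+\eta\,\mathbb E|g| .$$

*Proof.* Take $T$ directions $w/|w|$, with $w\in\Sigma$, at mutual distance at least $\eta$. A uniformly random hyperplane through the origin separates a given pair with probability at least $\eta/\pi$. Hence some family of $s=\max(p,\lceil2\pi\eta^{-1}\log T\rceil)$ hyperplanes gives these directions distinct sign patterns without zeros.

By Warren (1968), $s\ge p$ polynomials of degree at most $k+1$ in $p$ variables have at most $(4e(k+1)s/p)^p$ such patterns. Thus $y=T^{1/p}$ satisfies $y\le C(1+\eta^{-1}\log y)$, which implies $y\le C\eta^{-2}$. The directions of $\Sigma$ therefore have an $\eta$-net $\mathcal N$ with $\log|\mathcal N|\le Cp\log(2/\eta)$.

For $w\in\mathcal N$, the functions $U\mapsto\pm\langle w,F(U)\rangle$ have mean zero, and their gradients have norm at most $\|J\|_{\rm op}$. The maximal inequality (C.1) of appendix C and lemma 4.1(b) bound their expected maximum by the first term. Passing from the net to all directions adds at most $\eta|g|$. ∎

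### 4.2 Lower Bounds for All Exact Matches

**Step 1 (Sparsifying the nonlinear term)** Let $M=C_2\alpha^{1/(4k)}$, and let $\Omega'$ be the event that $|A_j(u_i)|\le(M\sqrt n)^j$ for all $i$ and all $1\le j<k$. By lemma 4.1(a), we can fix $C_2\ge1$ so that $\mathbb P(\Omega')\ge1-0.01\,\alpha^{-1/(4k)}$.

Given a deterministic $D_0>0$, put $r=\lfloor3D_0^2/(M^2n)\rfloor$ and
$$\Sigma=\Big\{F_*-\sum_{l=1}^rc_l\,Q(x_l,y_l):c_l\in\mathbb R,\ x_l,y_l\in\mathbb R^n\Big\}.$$
Lemma 4.2 applies to $\Sigma$ with $p\le1+9D_0^2/M^2$. We claim that, on $\Omega'$, every $\Delta$ with $U+\Delta\in\mathcal S$ and $|\Delta|\le D_0$ satisfies
$$g+J\Delta=w+e,\qquad w\in\Sigma,\qquad|e|\le C\alpha^{-1/4}\sqrt{m+d}\;D_0.\tag{4.1}$$

By (2.5), $g+J\Delta=F_*-\sum_iQ(u_i,\Delta_i)$. We apply Maurey's sampling argument (Pisier, 1981) to this sum. Keep each term with $\Delta_i\ne0$ independently, with probability
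$$\pi_i=\min\big(1,|\Delta_i|^2/(M^2n)\big),$$
and multiply it by $1/\pi_i$. The resulting sum is unbiased, and the expected number of terms is at most $D_0^2/(M^2n)$.

If $\pi_i<1$, then $|Q(u_i,\Delta_i)|\le2^k(M\sqrt n)^{k-2}|\Delta_i|^2$. The mean squared error is therefore at most
$$\sum_{0<\pi_i<1}\frac{|Q(u_i,\Delta_i)|^2}{\pi_i}\le4^kM^{2k-2}d\,D_0^2 .$$
Some outcome has at most $r$ terms and at most three times this squared error. Since $M^{k-1}\sqrt d\le C\alpha^{-1/4}\sqrt{m+d}$, this proves (4.1).

**Step 2 (Arbitrary sample size)** Take $D_0=\mathbb ED+10\sqrt{K+1}$, and apply lemma 4.2 with $\eta=10^{-3}$. For $n\ge C$, the event $\Omega'$ and each of the following events have probability at least $0.99$:
$$D\le D_0,\qquad\|J\|_{\rm op}\le C\sqrt{m+d},\qquad|g|\ge\tfrac12\sqrt{mn^k},$$
$$\chi(\Sigma)\le C\sqrt{m+d}\,(1+D_0)+\tfrac15\sqrt{mn^k}.$$
On their intersection, apply (4.1) to an optimal correction. Since $|g|\le\chi(\Sigma)+|g-w|$, we obtain
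$$\tfrac3{10}\sqrt{mn^k}\le C\sqrt{m+d}\,(1+D_0).$$
Now $mn^k/(m+d)\ge\frac12\min(mn,n^k)\ge n/2$. For $n\ge C$ the additive constants can be absorbed, which proves part (a).

**Step 3 (The sharp constant)** Let $n\to\infty$ and $\alpha\to\infty$, and take $D_0=n^{k/2}$. Then $\mathbb P(\Omega')\to1$ and $p=o(n^k)$. Letting $\eta\to0$ slowly in lemma 4.2 gives $\chi(\Sigma)=o_P(\sqrt{mn^k})$.

In (4.1), we now have $|e|=o(\sqrt{mn^k})$ and
$$|w|\le|g|+\|J\|_{\rm op}D_0+|e|=O_P(\sqrt{mn^k}),$$
uniformly in $\Delta$. Taking the inner product of (4.1) with $g$ yields $\langle J\Delta,g\rangle=-mn^k+o_P(mn^k)$. Equivalently,
$$\langle\Delta,\Delta_*\rangle=\Lambda^2+o_P(n^k).\tag{4.2}$$

It remains to compute $|\Delta_*|$. The covariance of $g$ is $mG_{kk}$, so (2.4) and (2.6) give $\mathbb E|Eg|^2\le Cm^3d$. Together with lemma 4.1(b) and (c), this implies
$$|J^*g|^2=k\cdot k!\,m|g|^2+\langle g,Eg\rangle+O_P(\sqrt{md})\,|g|^2=(1+o_P(1))\,k\cdot k!\,m^2n^k .$$
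Thus $|\Delta_*|^2=\Lambda^2+o_P(n^k)$. Expanding $|\Delta-\Delta_*|^2$ and using (4.2) gives (2.9). This completes the proof of theorem 2.4. ∎

## 5 Application to Equal-Weight Cubature

The feasibility statement of theorem 2.3, with $\tau=0$, is a deterministic result about numerical integration.

**Corollary 5.1 (Cubature below the Tchakaloff bound).** *Let $k\ge3$, and let $u$ be isotropic and of the form (2.1), with $z$ satisfying $\mathrm{PI}(K)$. For $n\ge C$ and every $m\ge Cn^{k-1}\log^3n$, there are $y_1,\dots,y_m\in\mathbb R^n$ such that*
$$\frac1m\sum_{i=1}^mf(y_i)=\mathbb Ef(u)$$
*for all polynomials $f$ of degree at most $k$.*

No symmetry or independence of coordinates is required.

Reweighting independent samples cannot reach this size. Since $u$ has a density, a nonzero polynomial vanishes at $u$ with probability zero. For $m\le N$, the vectors $(A_1(u_i),\dots,A_k(u_i))$ are therefore almost surely linearly independent. No weights summing to one, even signed weights, then reproduce the moments. Moving the samples saves a factor of order $n/\log^3n$ in their number.

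## 6 Application to Forecast Ensembles in Data Assimilation

Consider a forecast $x=\mathcal M(\xi_0)+P_0^{1/2}\xi_1\in\mathbb R^n$, where $\xi_0$ and $\xi_1$ are independent standard Gaussian vectors. Assume that the nonlinear model $\mathcal M$ is $b$-Lipschitz and that $\lambda_-I\preceq P_0\preceq\lambda_+I$, with $b$ and $\lambda_\pm>0$ independent of $n$.

By the Gaussian Poincaré inequality, the forecast covariance satisfies $\lambda_-I\preceq P\preceq(b^2+\lambda_+)I$. The noise in $u=P^{-1/2}(x-\mathbb Ex)$ therefore has covariance between $\sigma^2I$ and $I$, where $\sigma^2=\lambda_-/(b^2+\lambda_+)$. After $\sigma\gamma$ is split off, the remainder is a Lipschitz image of a Gaussian vector and satisfies $\mathrm{LSI}(1+b^2/\lambda_-)$.

Theorem 2.2 thus applies. For fixed $k\ge3$, an ensemble of $m\ge Cn^{k-1}\log^3n$ independent forecasts can be corrected to carry all forecast moments up to order $k$ exactly. As $n\to\infty$, the least mean squared displacement per state variable is
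$$\min\ \frac1{mn}\sum_{i=1}^m(\tilde x_i-x_i)^{\mathrm T}P^{-1}(\tilde x_i-x_i)=(1+o_P(1))\,\frac{n^{k-1}}{k\cdot k!\,m}.$$
The leading term is $n^2/(18m)$ for moments up to skewness and $n^3/(96m)$ for moments up to kurtosis, for every model in this class.

## 7 Conclusions

For high-dimensional log-Sobolev distributions with a Gaussian component, we have determined the minimum correction that makes the first $k$ moments of a random ensemble exact, once $m\ge Cn^{k-1}\log^3n$. Its squared norm is asymptotic to $n^k/(k\cdot k!)$, and the optimizer is given to leading order by (2.7). With $O(n^{k-1})$ samples, no relatively small correction exists.

Three questions remain open. A factor $\log^3n$ separates the necessary and sufficient sample sizes. The leading correction is explicit, but the exact match uses a fixed-point theorem, and we do not obtain a polynomial-time algorithm for it. Finally, for targets far from the true moments on the scale of the sampling error, we do not claim that the upper bound (2.8) is sharp.

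## Appendix A: Polynomials under a Poincaré Inequality

We prove lemma 2.1. The iteration below follows Adamczak and Wolff (2015). Variance bounds for such centered polynomials also appear in Liu and Li (2022).

For (a), let $f$ have mean zero. The Poincaré and Hölder inequalities give
$$\operatorname{Var}(|f|^{q/2})\le\tfrac14Kq^2\|f\|_q^{q-2}\|\nabla f\|_q^2,\qquad(\mathbb E|f|^{q/2})^2\le\mathbb E|f|^{q-2}\,\mathbb Ef^2\le K\|f\|_q^{q-2}\|\nabla f\|_q^2 .$$
Adding them proves (a).

Apply (a) repeatedly to the partial derivatives of a polynomial $f$, using Minkowski's inequality at each stage. This gives
$$\|f\|_q\le\sum_{l\le\deg f}(q\sqrt K)^l\,|\mathbb E\nabla^lf|.\tag{A.1}$$
For $f=\langle B,A_j(w)\rangle$, equation (2.2) shows that only the term $l=j$ survives, with $\nabla^jf=j!\,\Pi_jB$. This proves (b).

If $w$ has the independent summand $\sigma_0\gamma$, Gaussian integration by parts gives
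$$|\mathbb E\nabla^lf|=\sigma_0^{-l}\,|\mathbb E[fH_l(\gamma)]|\le\sigma_0^{-l}\sqrt{l!}\,\|f\|_2 .$$
With (A.1), this proves (d).

For (c), read (2.3) as an identity between operators from $b$-tensors to $a$-tensors. The left side is bounded by (b). The one-block term on the right is the corresponding flattening of $\kappa_{a+b}$. Up to permutations, every other term is a Kronecker product of flattenings of lower-order cumulants. Induction on $a+b$ proves (c). ∎

## Appendix B: Sample Estimates for Appell Tensors

We prove lemma 4.1.

By (2.2), the gradient of $|A_j|$ has norm at most $j|A_{j-1}|$. By lemma 2.1(a) and (b), $|A_j(u)|$ has mean at most $Cn^{j/2}$, and its deviation from the mean has $L^{8k}$ norm at most $Cn^{(j-1)/2}$. Hence
$$\mathbb E\max_i|A_j(u_i)|^2\le Cn^j+Cm^{1/(4k)}n^{j-1},$$
which gives (a).

For (b), we use the case $p=8$ of the main theorem of Tikhomirov (2018). Let $\psi_1,\dots,\psi_m$ be independent copies of an isotropic vector in $\mathbb R^d$ whose unit marginals have bounded eighth moments, and let $m\ge2d$. The theorem implies that, with probability at least $1-1/d$,
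$$\Big\|\sum_i\psi_i\psi_i^{\mathrm T}-mI\Big\|_{\rm op}\le C\Big(\max_i|\psi_i|^2+\sqrt{md}\Big).\tag{B.1}$$

Choose $C_3$ with $G_{k-1,k-1}\preceq C_3I$, and set $\psi_i=(A_{k-1}(u_i)+\gamma_i)/\sqrt{C_3}$. Here the $\gamma_i$ are independent centered Gaussian vectors with covariance $C_3I-G_{k-1,k-1}$. These $\psi_i$ are isotropic, and lemma 2.1(b) gives the moment condition. By (a) and Gaussian concentration, $\mathbb E\max_i|\psi_i|^2\le C\sqrt{md}$.

The matrix in (B.1) has mean squared Frobenius norm at most $m\,\mathbb E|\psi_1|^4\le Cmd^2$. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $C\sqrt{md}$ to its expected norm. Jensen's inequality over the $\gamma_i$ now gives
$$\mathbb E\|S-\mathbb ES\|_{\rm op}\le C\sqrt{md}\qquad(m\ge2d).$$
Since $S$ increases with $m$, we also get $\mathbb E\|S\|_{\rm op}\le C(m+d)$ for all $m$. As $JJ^*=k^2\Pi_k(I\otimes S)\Pi_k$, this proves (b).

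For (c), use $\mathbb E|g|^2=m\operatorname{tr}G_{kk}$ and (2.4). The Poincaré inequality gives $\operatorname{Var}|g|\le K\,\mathbb E\|J\|_{\rm op}^2\le Cmd$. ∎

## Appendix C: A Maximal Inequality

Let $f_1,\dots,f_T$ be mean-zero polynomials of a vector satisfying $\mathrm{LSI}(K)$, and put $V=\mathbb E\max_j|\nabla f_j|^2$. We show that
$$\mathbb E\max_jf_j\le\sqrt{2KV\log T}.\tag{C.1}$$
The proof is a variant of Herbst's argument (Ledoux, 2001).

For $\beta>0$, let
$$\phi(\beta)=\max_\pi\mathbb E\log\sum_j\pi_je^{\beta f_j},$$
where $\pi$ ranges over probability vectors. This function is convex. Jensen's inequality and Hoeffding's lemma give $0\le\phi(\beta)\le\frac12\beta^2\,\mathbb E\max_jf_j^2$, so $\phi(\beta)/\beta\to0$ as $\beta\to0$.

Fix a point $\beta$ where $\phi$ is differentiable, and a maximizer $\pi$. On the support of $\pi$, put $w_j=\pi_je^{\beta f_j}/\sum_l\pi_le^{\beta f_l}$. Stationarity in $\pi$ gives $\mathbb Ew_j=\pi_j$, and differentiation in $\beta$ gives $\phi'=\mathbb E\sum_jw_jf_j$. Therefore
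$$\beta\phi'-\phi=\sum_j\operatorname{Ent}w_j\le\frac K2\,\mathbb E\sum_jw_j|\nabla\log w_j|^2\le\frac{K\beta^2V}2 .$$
The last step uses $\nabla\log w_j=\beta(\nabla f_j-\sum_lw_l\nabla f_l)$.

Integrating $(\phi/\beta)'\le KV/2$ gives $\phi(\beta)\le K\beta^2V/2$. Taking $\pi$ uniform shows that $\beta\,\mathbb E\max_jf_j\le\log T+\phi(\beta)$. Optimizing over $\beta$ proves (C.1). ∎
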